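\documentclass[oneside,reqno,11pt,a4paper]{amsart}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sect}[1]{Sect.~\ref{#1}}
\newcommand{\norm}[2]{\|#2\|_{#1}}
\newcommand{\semi}[2]{|#2|_{#1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Pk}[1]{\mathbb{P}^{#1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fi}{\mathcal{F}_\ell^{\mathrm{in}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ua}{\underline{a}}
\newcommand{\dt}{{\partial t}}
\newcommand{\dn}{\partial_n}
\newcommand{\Pav}{\Pi_\ell^{\mathrm{av}}}
\newcommand{\Nc}{N_{\mathrm{c}}}
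\newcommand{\Id}{\mathrm{Id}}

\title[A short proof of multigrid convergence for HHO]{A short proof of uniform multigrid convergence for hybrid high-order methods on star-shaped agglomerated meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Badia and Manyer on geometric multigrid for hybrid high-order discretisations of the Poisson problem on agglomerated polytopal meshes in two and three dimensions. As in their work, we assume full elliptic regularity, quasi-uniform levels of uniformly star-shaped cells with a bounded coarsening ratio, face spaces containing the constants and the normal derivatives of the cell polynomials, and a suitably damped additive patch smoother. Then the V-cycle with sufficiently many smoothing steps is a contraction, and the variable V-cycle is a preconditioner, uniformly in the mesh size and the number of levels. The proof uses the patch test to compare the energies on two consecutive levels with the energy of a single continuous problem. It needs no duality argument, no $L^2$ error estimate and no energy stability of the prolongation.
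\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Hybrid High-Order (HHO) methods \cite{DEL,DD,CEP} discretise elliptic problems with unknowns attached to the cells and faces of a polytopal mesh. Once the cell unknowns have been eliminated, a symmetric positive definite system on the skeleton remains. A union of polytopes is again a polytope, so coarse problems for this system can be obtained by merging cells. The resulting face spaces are not nested, however, and the coarse forms are not Galerkin restrictions of the fine one.

Multigrid methods that keep skeletal unknowns on all levels were analysed in \cite{LRKa,LRKb} for hybridizable discontinuous Galerkin methods. For HHO they were proposed in \cite{DHMMRR} and analysed in \cite{DDKMR}. These analyses pass through continuous piecewise linear functions and apply to simplicial hierarchies. Badia and Manyer \cite{BM} treated agglomerated hierarchies with non-planar faces, using the face spaces of \cite{Yemm}, and later used their solver as a coarse solver for conforming elements \cite{BMb}.

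The convergence theorem \cite[Theorem~7]{BM} is the subject of this paper, and we know of no proof of it besides the original. That proof checks the hypotheses of the abstract theories \cite{BPX,DGTZ}. Most of the effort goes into the approximation property, which is derived from an $L^2$ error estimate for the scheme, five stability and approximation bounds for each prolongation, and several two-level estimates. Three duality arguments are involved.

Two observations replace this chain. The first is that the V-cycle analysis only asks for a comparison of two numbers, namely the squared dual energy norms of a residual and of its restriction. Each number can be compared with the energy of a continuous problem by expanding a square. The expansion has three terms, all of second order because the scheme is exact on affine functions (Theorem~\ref{th:energy}). The second observation is that one continuous problem serves both levels. Its datum is obtained by applying to the residual the adjoint of the face averaging in the prolongation. The restricted residual is then exactly a coarse load vector for this datum, so the prolongation itself never has to be estimated (Theorem~\ref{th:approximation}).

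Our main result, Theorem~\ref{th:convergence}, is \cite[Theorem~7]{BM} in full, for both prolongations and all the patch smoothers considered there. It assumes $H^2$ regularity, uniformly star-shaped cells of comparable size on each level and on consecutive levels, admissible face spaces, and a covering by patches with boundedly many colours. With suitable damping, it gives uniform contraction of the V-cycle above a threshold on the number of smoothing steps, and a uniform condition number for the variable V-cycle. Beyond elementary Sobolev space theory, the only result we quote is the Poincar\'e inequality on star-shaped domains. In particular, the multigrid induction is included.

Several of the tools are borrowed. The setting and the method are those of \cite{BM}, and the proofs of Lemma~\ref{lem:polytopal} and of the stability part of Lemma~\ref{lem:local} follow \cite[Lemmas~1 and~3]{BM}. Comparing two levels through a continuous problem is classical \cite{Hackbusch}, and bulk representatives of skeletal residuals appear, with different constructions, in \cite{LRKb,DDKMR,BM}. The patch test and the quadratic behaviour of energy errors are standard in finite element theory \cite{SF}. Describing a polytopal scheme by local stability and exactness on affine functions is the viewpoint of mimetic methods \cite{BLS}. The colouring bound is standard for subspace corrections \cite{Xu}, and the final induction is that of \cite{BPX,DGTZ}. Our contribution is the route to the approximation property through Theorems~\ref{th:energy} and~\ref{th:approximation}.

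We describe the discretisation in \sect{sec:setting} and prove the energy estimate in \sect{sec:hho-analysis}. The solver is recalled in \sect{sec:method}. Its transfer operators and smoother are studied in \sect{sec:intergrid} and \sect{sec:smoother}, and the convergence theorem follows in \sect{sec:convergence}.

\section{Setting}\label{sec:setting}

The constants hidden in $\lesssim$ and $\simeq$ depend only on the dimension, the degree $k \geq 0$ and the constants in Assumptions~\ref{ass:regularity} and~\ref{ass:geometry}. The $L^2(X)$ product and norm are $(\cdot,\cdot)_X$ and $\norm{X}{\cdot}$, the $H^s(X)$ seminorm is $\semi{s,X}{\cdot}$, and $\Pk{s}(X)$ consists of the polynomials of degree at most $s$.

\subsection{Model problem}

On a bounded polytopal domain $\Omega \subset \mathbb{R}^d$, $d \in \{2,3\}$, we seek $u \in H^1_0(\Omega)$ with
\begin{equation}\label{eq:poisson}
  (\nabla u, \nabla v)_\Omega = (f,v)_\Omega \qquad \forall v \in H^1_0(\Omega).
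\end{equation}

\begin{assumption}[Elliptic regularity]\label{ass:regularity}
Whenever $f \in L^2(\Omega)$, we have $u \in H^2(\Omega)$ and $\semi{2,\Omega}{u} \lesssim \norm{\Omega}{f}$.
\end{assumption}

\subsection{Mesh hierarchy}

Let $\T_0, \dots, \T_L$ be partitions of $\Omega$ into open polytopes, each cell of $\T_{\ell-1}$ being an agglomerate of cells of $\T_\ell$. Put $h_t \doteq \operatorname{diam} t$ and $h_\ell \doteq \max_{t \in \T_\ell} h_t$. The interior faces $F \in \Fi$ are the intersections $\overline{t} \cap \overline{t'}$ for distinct $t,t' \in \T_\ell$, and the boundary faces are the sets $\overline{t} \cap \partial\Omega$. Sets of zero surface measure are discarded. A face may consist of any number of planar pieces, and the faces of $t$ partition $\dt$ up to a null set. We write $\dn$ for the outward normal derivative on $\dt$.

\begin{assumption}[Mesh hierarchy]\label{ass:geometry}
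For a fixed $\varrho > 0$, each cell $t \in \T_\ell$ of each level is star-shaped with respect to a ball of radius $\varrho h_t$. Moreover, $h_t \simeq h_\ell$ and $h_{\ell-1} \simeq h_\ell$.
\end{assumption}

In \cite{BM} the number of faces per cell is also bounded. That bound is a means of verifying Assumption~\ref{ass:patches} below, and we have no other use for it.

\begin{lemma}[Polytopal inequalities]\label{lem:polytopal}
Let Assumption~\ref{ass:geometry} hold and $t \in \T_\ell$. Then $|t| \leq h_t |\dt|$. For $w \in H^1(t)$ with mean $\overline{w}$ and for $v \in \Pk{k+1}(t)$,
\begin{align}
  \norm{t}{w - \overline{w}} + h_t^{1/2} \norm{\dt}{w - \overline{w}} &\lesssim h_t \semi{1,t}{w}, \label{eq:poincare} \\
  \norm{\dt}{v} &\lesssim h_t^{-1/2} \norm{t}{v}. \label{eq:trace}
\end{align}
Every $z \in H^2(t)$ can be written as $z = q + e$ with $q \in \Pk{1}(t)$ and
\begin{equation}\label{eq:affine}
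  \norm{t}{e} + h_t \semi{1,t}{e} + h_t^{1/2} \norm{\dt}{e} + h_t^{3/2} \norm{\dt}{\nabla e} \lesssim h_t^2 \semi{2,t}{z}.
\end{equation}
\end{lemma}
\begin{proof}
If $x_0$ is the centre of the ball, then $\varrho h_t \leq (x - x_0) \cdot n \leq h_t$ a.e.\ on $\dt$. Integrating the divergences of $x - x_0$ and of $w^2 (x - x_0)$ over $t$ yields $d|t| \leq h_t |\dt|$ and
\begin{equation}\label{eq:cont-trace}
  \varrho h_t \norm{\dt}{w}^2 \leq d \norm{t}{w}^2 + 2 h_t \norm{t}{w} \semi{1,t}{w}.
\end{equation}
The Poincar\'e inequality $\norm{t}{w - \overline{w}} \leq C(d,\varrho) h_t \semi{1,t}{w}$ holds on domains star-shaped with respect to a ball of radius $\varrho h_t$, see \cite{DS} or \cite[Lemma~4.3.8]{BS}. With \eqref{eq:cont-trace} it gives \eqref{eq:poincare}. Since $B(x_0, \varrho h_t) \subset t \subset B(x_0, h_t)$, scaling and equivalence of norms on polynomials give $\semi{1,t}{v} \lesssim h_t^{-1} \norm{t}{v}$, so \eqref{eq:trace} also follows from \eqref{eq:cont-trace}. For \eqref{eq:affine}, choose $q$ so that $e$ and $\nabla e$ have zero mean, and apply \eqref{eq:poincare} to both.
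\end{proof}

\subsection{Face spaces}

Each face $F$ carries a finite-dimensional space $\mathcal{P}^k(F) \subset L^2(F)$, with orthogonal projector $\pi_F$. Let $n_F$ be the unit normal on $F$ pointing out of one adjacent cell.

\begin{assumption}[Face spaces]\label{ass:faces}
$\mathcal{P}^k(F)$ contains the constants and $\nabla w \cdot n_F$ for every $w \in \Pk{k+1}(\mathbb{R}^d)$.
\end{assumption}

The spaces of \cite{Yemm,BM} are the smallest ones with this property. Let $M_\dt \subset L^2(\dt)$ be the product of the spaces $\mathcal{P}^k(F)$ over all faces of $t$, and let $\pi_\dt$ be the orthogonal projector onto it. By Assumption~\ref{ass:faces},
\begin{equation}\label{eq:admissible}
  1 \in M_\dt, \qquad \dn w \in M_\dt \quad \forall w \in \Pk{k+1}(t).
\end{equation}
The global space $M_\ell$ consists of the functions on the skeleton of $\T_\ell$ that belong to $\mathcal{P}^k(F)$ on interior faces and are zero on boundary faces. Local objects always refer to the level of the cell under consideration.

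\subsection{The HHO discretisation on each level}

For $(v,\mu) \in \Pk{k+1}(t) \times M_\dt$, the reconstruction $\Rec_t(v,\mu) \in \Pk{k+1}(t)$ has the same mean as $v$ and satisfies
\begin{equation}\label{eq:reconstruction}
  (\nabla \Rec_t(v,\mu), \nabla w)_t = (\nabla v, \nabla w)_t + (\mu - v, \dn w)_\dt \qquad \forall w \in \Pk{k+1}(t).
\end{equation}
The local form of the mixed-order scheme is
\[
  \ua_t\big((v,\mu),(w,\eta)\big) \doteq (\nabla \Rec_t(v,\mu), \nabla \Rec_t(w,\eta))_t + h_t^{-1} (\mu - \pi_\dt v, \eta - \pi_\dt w)_\dt .
\]
Static condensation maps $\mu$ to the minimiser $\U_t \mu \in \Pk{k+1}(t)$ of $v \mapsto \ua_t((v,\mu),(v,\mu))$. Equivalently,
\begin{equation}\label{eq:condensation}
  \ua_t\big((\U_t \mu, \mu),(w,0)\big) = 0 \qquad \forall w \in \Pk{k+1}(t).
\end{equation}
Uniqueness is shown in Lemma~\ref{lem:local}. The condensed forms are
\[
  a_t(\mu,\eta) \doteq \ua_t\big((\U_t \mu,\mu),(\U_t \eta,\eta)\big), \qquad
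  a_\ell(\mu,\eta) \doteq \sum_{t \in \T_\ell} a_t(\mu,\eta),
\]
on $M_\dt$ and on $M_\ell$ respectively. We write $\norm{a_\ell}{\mu} \doteq a_\ell(\mu,\mu)^{1/2}$, and for a linear functional $b$ on $M_\ell$,
\[
  \norm{*,\ell}{b} \doteq \sup \{ b(\mu) : \mu \in M_\ell, \ \norm{a_\ell}{\mu} \leq 1 \}.
\]
The prolongations will use one of two maps $\Theta_t : M_\dt \to \Pk{k+1}(t)$, namely
\begin{equation}\label{eq:theta}
  \Theta_t \mu \doteq \U_t \mu \qquad \text{or} \qquad \Theta_t \mu \doteq \Rec_t(\U_t \mu, \mu).
\end{equation}

\section{Analysis of the HHO discretisation}\label{sec:hho-analysis}

From now on Assumptions~\ref{ass:geometry} and~\ref{ass:faces} are in force.

\subsection{Local stability and the patch test}

The definition of the scheme is used in the next lemma and nowhere else in the proof.

\begin{lemma}[Local properties]\label{lem:local}
The map $\U_t$ is well defined and $a_\ell$ is positive definite on $M_\ell$. For $\mu \in M_\dt$, $q \in \Pk{1}(t)$ and either choice in \eqref{eq:theta},
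\begin{subequations}\label{eq:local}
\begin{gather}
  \min_{c \in \mathbb{R}} \norm{\dt}{\mu - c}^2 \lesssim h_t \, a_t(\mu,\mu) \lesssim \norm{\dt}{\mu}^2, \label{eq:stability} \\
  a_t(\pi_\dt q, \mu) = (\dn q, \mu)_\dt, \label{eq:patch-test} \\
  \norm{t}{\Theta_t \mu} \lesssim h_t^{1/2} \norm{\dt}{\mu}, \qquad \Theta_t \pi_\dt q = q. \label{eq:theta-properties}
\end{gather}
\end{subequations}
\end{lemma}
\begin{proof}
\emph{Step 1: stability.} Given $(v,\mu)$, put $p \doteq \Rec_t(v,\mu)$ and $\xi \doteq \mu - \pi_\dt v$, so that the energy of the pair is $E^2 \doteq \semi{1,t}{p}^2 + h_t^{-1} \norm{\dt}{\xi}^2$. By \eqref{eq:admissible}, equation \eqref{eq:reconstruction} reads $(\nabla(p - v), \nabla w)_t = (\xi, \dn w)_\dt$. Taking $w = p - v$ and using \eqref{eq:trace},
\begin{equation}\label{eq:p-v}
  \semi{1,t}{p - v} \lesssim h_t^{-1/2} \norm{\dt}{\xi}.
\end{equation}
Hence $\semi{1,t}{v} \lesssim E$. Since $\mu - \overline{v} = \xi + \pi_\dt(v - \overline{v})$, \eqref{eq:poincare} then gives
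\begin{equation}\label{eq:coercivity}
  \semi{1,t}{v} + \semi{1,t}{p} + h_t^{-1/2} \norm{\dt}{\mu - \overline{v}} \lesssim E.
\end{equation}
In particular, $\mu = 0$ and $E = 0$ force $v = 0$, so $\U_t$ is well defined. The first bound in \eqref{eq:stability} is \eqref{eq:coercivity} with $v = \U_t \mu$. For $v = 0$, \eqref{eq:p-v} gives $E^2 \lesssim h_t^{-1} \norm{\dt}{\mu}^2$, and the second bound follows by minimality.

If $\mu \in M_\ell$ and $a_\ell(\mu,\mu) = 0$, then $\mu$ is constant on each $\dt$. These constants define a function on $\Omega$ with zero gradient in each cell, no jumps and zero boundary trace. It therefore vanishes, and so does $\mu$.

Now let $v = \U_t \mu$. Both $v$ and $p$ have mean $\overline{v}$, so \eqref{eq:poincare}, $|t| \leq h_t |\dt|$, \eqref{eq:coercivity} and \eqref{eq:stability} yield
\[
  \norm{t}{\Theta_t \mu} \lesssim h_t E + h_t^{1/2} \norm{\dt}{\overline{v}}
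  \lesssim h_t E + h_t^{1/2} \norm{\dt}{\mu} \lesssim h_t^{1/2} \norm{\dt}{\mu}.
\]

\emph{Step 2: affine functions.} The pair $(q, \pi_\dt q)$ has $\xi = 0$, so its reconstruction is $q$ by \eqref{eq:p-v}. For any $(v,\mu)$, \eqref{eq:reconstruction} and Green's formula then give
\[
  \ua_t\big((q,\pi_\dt q),(v,\mu)\big) = (\nabla q, \nabla \Rec_t(v,\mu))_t = (\dn q, \mu)_\dt .
\]
With $\mu = 0$ this is \eqref{eq:condensation}, whence $\U_t \pi_\dt q = q$ and $\Theta_t \pi_\dt q = q$. With $v = \U_t \mu$ it is \eqref{eq:patch-test}.
\end{proof}

\subsection{The energy estimate}

The solution of the discrete problem with load $b$ has energy $\norm{*,\ell}{b}^2$, and the solution of \eqref{eq:poisson} has energy $(f,u)_\Omega$. The two agree to second order as soon as $b$ and $f$ have the same affine moments on each cell.

\begin{theorem}[Energy estimate]\label{th:energy}
Let Assumption~\ref{ass:regularity} hold and let $u$ solve \eqref{eq:poisson} with $f \in L^2(\Omega)$. For each $t \in \T_\ell$, let a linear functional $b_t$ on $M_\dt$ and a number $\beta_t \geq \norm{t}{f}$ satisfy
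\begin{equation}\label{eq:moments}
  b_t(\pi_\dt q) = (f,q)_t \quad \forall q \in \Pk{1}(t), \qquad
  |b_t(\mu)| \leq \beta_t h_t^{1/2} \norm{\dt}{\mu} \quad \forall \mu \in M_\dt .
\end{equation}
Then the functional $b(\mu) \doteq \sum_{t \in \T_\ell} b_t(\mu|_\dt)$ on $M_\ell$ satisfies
\[
  \big| \norm{*,\ell}{b}^2 - (f,u)_\Omega \big| \lesssim h_\ell^2 \sum_{t \in \T_\ell} \beta_t^2 .
\]
\end{theorem}
\begin{proof}
Define $\lambda \in M_\ell$ by $\lambda|_F \doteq \pi_F u$, and set $\E \doteq b - a_\ell(\lambda,\cdot)$. Expanding the square gives $\norm{*,\ell}{\E}^2 = \norm{*,\ell}{b}^2 - 2 b(\lambda) + a_\ell(\lambda,\lambda)$. Since $(f,u)_\Omega = \semi{1,\Omega}{u}^2$,
\begin{equation}\label{eq:identity}
  \norm{*,\ell}{b}^2 - (f,u)_\Omega
  = 2 \big[ b(\lambda) - (f,u)_\Omega \big] - \big[ a_\ell(\lambda,\lambda) - \semi{1,\Omega}{u}^2 \big] + \norm{*,\ell}{\E}^2 .
\end{equation}
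On each cell write $u = q + e$ as in \eqref{eq:affine}, and put $\gamma_t \doteq \beta_t + \semi{2,t}{u}$. Assumption~\ref{ass:regularity} gives $\sum_t \gamma_t^2 \lesssim \sum_t \beta_t^2$, so it is enough to bound each of the three terms by a multiple of $\sum_t h_t^2 \gamma_t^2$.

\emph{Step 1: the load.} By \eqref{eq:moments} and \eqref{eq:affine},
\[
  |b_t(\pi_\dt u) - (f,u)_t| = |b_t(\pi_\dt e) - (f,e)_t| \lesssim h_t^2 \gamma_t^2 .
\]

\emph{Step 2: the form.} For $w \in H^1(t)$, \eqref{eq:patch-test} and \eqref{eq:admissible} give $a_t(\pi_\dt q, \pi_\dt w) = (\dn q, w)_\dt = (\nabla q, \nabla w)_t$. All terms containing $q$ therefore cancel in the following difference, and \eqref{eq:stability} and \eqref{eq:affine} bound the rest:
\[
  \big| a_t(\pi_\dt u, \pi_\dt u) - \semi{1,t}{u}^2 \big| = \big| a_t(\pi_\dt e, \pi_\dt e) - \semi{1,t}{e}^2 \big| \lesssim h_t^2 \gamma_t^2 .
\]

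\emph{Step 3: the residual.} As $u \in H^2(\Omega)$, we have $\sum_t (\dn u, \mu)_\dt = 0$ for $\mu \in M_\ell$. Thus $\E = \sum_t \E_t$, where for $\mu \in M_\dt$
\begin{align*}
  \E_t(\mu) &\doteq b_t(\mu) - a_t(\pi_\dt u, \mu) + (\dn u, \mu)_\dt \\
  &= b_t(\mu) - a_t(\pi_\dt e, \mu) + (\dn e, \mu)_\dt ,
\end{align*}
the second line by \eqref{eq:patch-test}. Since $a_t(1,\cdot) = 0$, the first line gives $\E_t(1) = (f + \Delta u, 1)_t = 0$. The second line, with \eqref{eq:moments}, \eqref{eq:stability} and \eqref{eq:affine}, gives $|\E_t(\mu)| \lesssim \gamma_t h_t^{1/2} \norm{\dt}{\mu}$. Subtracting a constant from $\mu$ and using \eqref{eq:stability} again,
\[
  |\E_t(\mu)| \lesssim \gamma_t h_t^{1/2} \min_{c \in \mathbb{R}} \norm{\dt}{\mu - c} \lesssim h_t \gamma_t \, a_t(\mu,\mu)^{1/2} .
\]
The Cauchy--Schwarz inequality over the cells yields $\norm{*,\ell}{\E}^2 \lesssim \sum_t h_t^2 \gamma_t^2$.
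\end{proof}

\section{The multigrid method}\label{sec:method}

We equip $M_\ell$ with the inner product
\begin{equation}\label{eq:inner-product}
  \ip{\lambda,\mu}_\ell \doteq h_\ell \sum_{F \in \Fi} (\lambda,\mu)_F, \qquad \norm{\ell}{\lambda}^2 \doteq \ip{\lambda,\lambda}_\ell ,
\end{equation}
and define $A_\ell$ by $\ip{A_\ell \lambda, \mu}_\ell = a_\ell(\lambda,\mu)$. A different inner product is used in \cite{BM}. We check in \sect{sec:vcycle} that both lead to the same iteration.

\subsection{Intergrid transfer}

For each $F \in \Fi$, with adjacent cells $t$ and $t'$, fix weights $\alpha_{Ft}, \alpha_{Ft'} \geq 0$ of sum one. A function $w$ that is polynomial on each cell of $\T_\ell$ is mapped to $\Pav w \in M_\ell$ by
\[
  (\Pav w)|_F \doteq \pi_F \big( \alpha_{Ft} \, w|_t + \alpha_{Ft'} \, w|_{t'} \big).
\]
The prolongation $I_\ell : M_{\ell-1} \to M_\ell$ is
\begin{equation}\label{eq:prolongation}
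  I_\ell \doteq \Pav \Theta_{\ell-1}, \qquad (\Theta_{\ell-1} \mu)|_T \doteq \Theta_T (\mu|_{\partial T}) \quad \forall T \in \T_{\ell-1}.
\end{equation}
On a face inside a coarse cell the two traces coincide and the weights have no effect. If $t \subset T$, $t' \subset T'$ and $\alpha_{Ft} = |T|/(|T| + |T'|)$, the two choices in \eqref{eq:theta} give the operators $I^U_\ell$ and $I^R_\ell$ of \cite{BM}. The restriction $I_\ell'$ is the adjoint of $I_\ell$ for \eqref{eq:inner-product}. The operator $P_{\ell-1} \doteq A_{\ell-1}^{-1} I_\ell' A_\ell$ is characterised by
\begin{equation}\label{eq:P}
  a_{\ell-1}(P_{\ell-1} \lambda, \mu) = a_\ell(\lambda, I_\ell \mu) \qquad \forall \lambda \in M_\ell, \ \mu \in M_{\ell-1}.
\end{equation}

\subsection{Smoothers}

On each level, choose a finite family of patches $\F_r \subset \Fi$, and let $N_r \subset M_\ell$ consist of the functions that vanish on all faces outside $\F_r$. Examples are the face-, edge- and vertex-star patches of \cite{BM}, which group the interior faces around one entity of the skeleton.

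\begin{assumption}[Patch families]\label{ass:patches}
The patches cover $\Fi$. They can be given $\Nc$ colours, with $\Nc$ independent of $\ell$, in such a way that no cell has faces in two different patches of one colour.
\end{assumption}

Given a damping factor $\omega > 0$, the smoother is $R_\ell g \doteq \omega \sum_r x_r$, where $x_r \in N_r$ solves $a_\ell(x_r,\eta) = \ip{g,\eta}_\ell$ for all $\eta \in N_r$. If $Q_r$ is the $a_\ell$-orthogonal projector onto $N_r$, one smoothing step multiplies the error by the $a_\ell$-self-adjoint operator
\begin{equation}\label{eq:S}
  S_\ell \doteq \Id - R_\ell A_\ell = \Id - \omega \sum_r Q_r .
\end{equation}

\subsection{The V-cycle}\label{sec:vcycle}

Set $B_0 \doteq A_0^{-1}$. For $\ell \geq 1$ and $g \in M_\ell$, the vector $B_\ell g$ is computed from $x = 0$ by $m_\ell \geq 1$ updates $x \leftarrow x + R_\ell (g - A_\ell x)$, one update $x \leftarrow x + I_\ell B_{\ell-1} I_\ell' (g - A_\ell x)$, and $m_\ell$ further updates of the first kind. Consequently,
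\begin{equation}\label{eq:recursion}
  \Id - B_\ell A_\ell = S_\ell^{m_\ell} \big( \Id - I_\ell (B_{\ell-1} A_{\ell-1}) P_{\ell-1} \big) S_\ell^{m_\ell} .
\end{equation}
By \eqref{eq:P} and \eqref{eq:S}, neither $P_{\ell-1}$ nor $S_\ell$ depends on the inner products $\ip{\cdot,\cdot}_\ell$. Induction in \eqref{eq:recursion} shows that the same is true of $B_\ell A_\ell$, which is therefore the operator studied in \cite{BM}. It also shows that $B_\ell A_\ell$ is $a_\ell$-self-adjoint.

The standard V-cycle has $m_\ell = m$ for all $\ell$. The variable V-cycle has
\begin{equation}\label{eq:variable}
  \rho_1 m_\ell \leq m_{\ell-1} \leq \rho_2 m_\ell \qquad (2 \leq \ell \leq L)
\end{equation}
for fixed $1 < \rho_1 \leq \rho_2$.

\section{Analysis of the intergrid transfer operators}\label{sec:intergrid}

We apply Theorem~\ref{th:energy} on two consecutive levels with the same datum.

\begin{theorem}[Approximation property]\label{th:approximation}
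Let Assumption~\ref{ass:regularity} hold. There is a constant $C_R \lesssim 1$ such that, for either prolongation \eqref{eq:prolongation}, all $\ell \geq 1$ and all $\lambda \in M_\ell$,
\begin{equation}\label{eq:approximation}
  \big| \norm{a_\ell}{\lambda}^2 - \norm{a_{\ell-1}}{P_{\ell-1} \lambda}^2 \big| \leq C_R \, h_\ell^2 \norm{\ell}{A_\ell \lambda}^2 .
\end{equation}
\end{theorem}
\begin{proof}
Put $g \doteq A_\ell \lambda$ and $b \doteq \ip{g,\cdot}_\ell = a_\ell(\lambda,\cdot)$. Then $\norm{a_\ell}{\lambda} = \norm{*,\ell}{b}$, and $\norm{a_{\ell-1}}{P_{\ell-1} \lambda} = \norm{*,\ell-1}{b \circ I_\ell}$ by \eqref{eq:P}.

\emph{Step 1: the datum.} For $t \in \T_\ell$, let $g_t \in M_\dt$ equal $h_\ell \alpha_{Ft} \, g$ on each interior face $F$ of $t$ and zero on boundary faces. Define $f|_t \in \Pk{k+1}(t)$ by
\begin{equation}\label{eq:datum}
  (f,w)_t = (g_t,w)_\dt \qquad \forall w \in \Pk{k+1}(t),
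\end{equation}
and let $u$ solve \eqref{eq:poisson} with this $f$. Taking $w = f$ and using \eqref{eq:trace} and $h_t \simeq h_\ell$,
\begin{equation}\label{eq:datum-bound}
  \norm{t}{f} \lesssim h_t^{-1/2} \norm{\dt}{g_t}, \qquad
  \norm{\Omega}{f}^2 \lesssim \sum_{t \in \T_\ell} h_t^{-1} \norm{\dt}{g_t}^2 \lesssim \norm{\ell}{g}^2 .
\end{equation}

\emph{Step 2: the fine level.} The weights on a face sum to one, so $b = \sum_t b_t$ with $b_t \doteq (g_t,\cdot)_\dt$. Since $g_t \in M_\dt$, we have $b_t(\pi_\dt q) = (g_t,q)_\dt = (f,q)_t$ for affine $q$. Theorem~\ref{th:energy} applies with $\beta_t \simeq h_t^{-1/2} \norm{\dt}{g_t}$, and by \eqref{eq:datum-bound}
\[
  \big| \norm{*,\ell}{b}^2 - (f,u)_\Omega \big| \lesssim h_\ell^2 \norm{\ell}{g}^2 .
\]

\emph{Step 3: the coarse level.} Let $\mu \in M_{\ell-1}$. The function $w \doteq \Theta_{\ell-1} \mu$ belongs to $\Pk{k+1}(t)$ on every fine cell $t$. Since $g|_F \in \mathcal{P}^k(F)$, the projectors in $\Pav w$ can be dropped when testing against $g$. Hence, by \eqref{eq:datum},
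\[
  b(I_\ell \mu) = \ip{g, \Pav w}_\ell = \sum_{t \in \T_\ell} (g_t, w|_t)_\dt = (f,w)_\Omega = \sum_{T \in \T_{\ell-1}} (f, \Theta_T \mu)_T .
\]
By \eqref{eq:theta-properties}, the functionals $b_T \doteq (f, \Theta_T \, \cdot)_T$ satisfy \eqref{eq:moments} with $\beta_T \simeq \norm{T}{f}$. Theorem~\ref{th:energy} on level $\ell - 1$ gives
\[
  \big| \norm{*,\ell-1}{b \circ I_\ell}^2 - (f,u)_\Omega \big| \lesssim h_{\ell-1}^2 \norm{\Omega}{f}^2 \lesssim h_\ell^2 \norm{\ell}{g}^2 .
\]
The triangle inequality eliminates $(f,u)_\Omega$ from the last two estimates.
\end{proof}

\begin{remark}[Symmetry in place of duality]
Estimate \eqref{eq:approximation} bounds the quadratic form of the operator $A_\ell^{-1} - I_\ell A_{\ell-1}^{-1} I_\ell'$. This operator is self-adjoint for $\ip{\cdot,\cdot}_\ell$, so its norm has the same bound:
$\norm{\ell}{\lambda - I_\ell P_{\ell-1} \lambda} \leq C_R h_\ell^2 \norm{\ell}{A_\ell \lambda}$.
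An estimate of this form is what the duality arguments of \cite{BM} produce. We do not need it below.
\end{remark}

\section{Analysis of the smoother}\label{sec:smoother}

\begin{lemma}[Smoothing]\label{lem:smoothing}
Let Assumption~\ref{ass:patches} hold and $0 < \omega < 2/\Nc$. There is a constant $C_S \lesssim [\omega (2 - \omega \Nc)]^{-1}$ such that, for all $m \geq 1$ and $\lambda \in M_\ell$,
\begin{equation}\label{eq:smoothing}
  h_\ell^2 \norm{\ell}{A_\ell S_\ell^m \lambda}^2 \leq \frac{C_S}{m} \big( \norm{a_\ell}{\lambda}^2 - \norm{a_\ell}{S_\ell^m \lambda}^2 \big).
\end{equation}
\end{lemma}
\begin{proof}
Spaces $N_r$ of one colour are mutually $a_\ell$-orthogonal, so their projectors add up to an orthogonal projector. The spectrum of $X \doteq \omega \sum_r Q_r$ therefore lies in $[0, \omega \Nc]$, and that of $S_\ell^2 = (\Id - X)^2$ lies in $[0,1]$. From $\Id - S_\ell^2 = X (2\,\Id - X)$ we get, for $w \in M_\ell$,
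\begin{equation}\label{eq:decrease}
  a_\ell\big((\Id - S_\ell^2) w, w\big) \geq (2 - \omega \Nc) \, a_\ell(Xw,w) = \omega (2 - \omega \Nc) \sum_r \norm{a_\ell}{Q_r w}^2 .
\end{equation}
Let $g \doteq A_\ell w$ and let $g_r \in N_r$ agree with $g$ on $\F_r$. By \eqref{eq:stability}, $\norm{a_\ell}{g_r} \lesssim h_\ell^{-1} \norm{\ell}{g_r}$, so
\[
  \norm{\ell}{g_r}^2 = \ip{g,g_r}_\ell = a_\ell(Q_r w, g_r) \lesssim h_\ell^{-1} \norm{a_\ell}{Q_r w} \norm{\ell}{g_r} .
\]
The patches cover $\Fi$, whence $h_\ell^2 \norm{\ell}{g}^2 \leq h_\ell^2 \sum_r \norm{\ell}{g_r}^2 \lesssim \sum_r \norm{a_\ell}{Q_r w}^2$. With \eqref{eq:decrease},
\begin{equation}\label{eq:one-step}
  h_\ell^2 \norm{\ell}{A_\ell w}^2 \leq C_S \, a_\ell\big((\Id - S_\ell^2) w, w\big).
\end{equation}
Take $w = S_\ell^m \lambda$ and apply the inequality $m (1 - s) s^m \leq 1 - s^m$, valid for $s \in [0,1]$, to the eigenvalues of $S_\ell^2$.
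\end{proof}

\section{Convergence}\label{sec:convergence}

\begin{theorem}[Convergence]\label{th:convergence}
Let Assumptions~\ref{ass:regularity}--\ref{ass:patches} hold, let $I_\ell$ be either prolongation \eqref{eq:prolongation}, and let $0 < \omega < 2/\Nc$. Let $C_R$ and $C_S$ be the constants of Theorem~\ref{th:approximation} and Lemma~\ref{lem:smoothing}, which do not depend on $\ell$, $L$ or the mesh sizes. Then, for $1 \leq \ell \leq L$ and $\lambda \in M_\ell$, the following hold.
\begin{enumerate}
\item If $m_\ell = m > 2 C_R C_S$ for all levels, then
\[
  \big| a_\ell\big((\Id - B_\ell A_\ell) \lambda, \lambda\big) \big| \leq \delta \, a_\ell(\lambda,\lambda), \qquad
  \delta \doteq \frac{C_R C_S}{m - C_R C_S} < 1 .
\]
\item If \eqref{eq:variable} holds, then with $M \doteq \exp\big( C_R C_S \rho_1 / (\rho_1 - 1) \big) - 1$,
\[
  \frac{m_\ell}{M + m_\ell} \, a_\ell(\lambda,\lambda) \leq a_\ell(B_\ell A_\ell \lambda, \lambda) \leq \frac{M + m_\ell}{m_\ell} \, a_\ell(\lambda,\lambda).
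\]
In particular, $\kappa(B_\ell A_\ell) \leq (1 + M/m_\ell)^2 \leq (1 + M)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $K \doteq C_R C_S$, $w \doteq S_\ell^{m_\ell} \lambda$ and $D \doteq \norm{a_\ell}{\lambda}^2 - \norm{a_\ell}{w}^2$. By \eqref{eq:smoothing}, $D \geq 0$. From \eqref{eq:recursion} and \eqref{eq:P},
\[
  a_\ell(B_\ell A_\ell \lambda, \lambda) = D + a_{\ell-1}\big(B_{\ell-1} A_{\ell-1} P_{\ell-1} w, P_{\ell-1} w\big),
\]
while \eqref{eq:approximation} and \eqref{eq:smoothing} give $\big| \norm{a_{\ell-1}}{P_{\ell-1} w}^2 - \norm{a_\ell}{w}^2 \big| \leq K D / m_\ell$. If the spectrum of $B_{\ell-1} A_{\ell-1}$ lies in $[\sigma,\tau]$ with $0 \leq \sigma \leq 1 \leq \tau$, it follows that
\[
  \sigma \norm{a_\ell}{w}^2 + \Big( 1 - \frac{\sigma K}{m_\ell} \Big) D
  \leq a_\ell(B_\ell A_\ell \lambda, \lambda)
  \leq \tau \norm{a_\ell}{w}^2 + \Big( 1 + \frac{\tau K}{m_\ell} \Big) D .
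\]
Since $\norm{a_\ell}{w}^2 + D = \norm{a_\ell}{\lambda}^2$, the spectrum of $B_\ell A_\ell$ lies in
\begin{equation}\label{eq:step}
  \big[ \min\{\sigma, \, 1 - \sigma K / m_\ell\}, \ \max\{\tau, \, 1 + \tau K / m_\ell\} \big].
\end{equation}
Both claims follow by induction from $B_0 A_0 = \Id$.

\emph{Standard V-cycle.} For $\sigma = m/(m + K)$ and $\tau = m/(m - K)$, the interval \eqref{eq:step} is again $[\sigma,\tau]$. It thus contains the spectrum on every level, and $1 - \sigma \leq \tau - 1 = \delta$.

\emph{Variable V-cycle.} The numbers $\sigma_\ell \doteq m_\ell/(m_\ell + K)$ decrease with $\ell$, and $1 - \sigma_\ell K / m_\ell = \sigma_\ell$. Using \eqref{eq:step} with $\sigma = \sigma_\ell$ shows inductively that the spectrum of $B_\ell A_\ell$ is bounded below by $\sigma_\ell$. As $M \geq K$, this gives the lower bound. The upper end of \eqref{eq:step} is at most $\tau (1 + K/m_\ell)$, and $m_j \geq \rho_1^{\ell - j} m_\ell$ for $1 \leq j \leq \ell$. The spectrum is therefore bounded above by
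\[
  \prod_{j=1}^{\ell} \Big( 1 + \frac{K}{m_j} \Big) \leq \exp\Big( \frac{K \rho_1}{(\rho_1 - 1) m_\ell} \Big) = (1 + M)^{1/m_\ell} \leq 1 + \frac{M}{m_\ell},
\]
the last step being Bernoulli's inequality.
\end{proof}

\begin{remark}[The constants]
The skeletal norm of \cite{BM} is the square root of
$\sum_t \big( \norm{t}{\U_t \mu}^2 + h_t \norm{\dt}{\mu - \pi_\dt \U_t \mu}^2 \big)$.
By \eqref{eq:trace} and \eqref{eq:theta-properties} it is uniformly equivalent to $\norm{\ell}{\mu}$. Since $\norm{\ell}{A_\ell \lambda}$ is the corresponding dual norm of $a_\ell(\lambda,\cdot)$, estimates \eqref{eq:approximation} and \eqref{eq:one-step} are, up to fixed factors, the approximation and smoothing hypotheses that define $C_R$ and $C_S$ in \cite{BM}.
\end{remark}

\section{Conclusion}

Under Assumptions~\ref{ass:regularity}--\ref{ass:patches}, the convergence theorem of \cite{BM} follows from one energy estimate, applied on two levels with a common datum, and the usual smoothing argument. The discretisation enters only through the cell-wise properties \eqref{eq:local}. The proof therefore applies without change to any symmetric local forms $a_t$ and linear maps $\Theta_t : M_\dt \to \Pk{k+1}(t)$ that have these properties. Like the original theorem, it requires full elliptic regularity and, for the standard V-cycle, sufficiently many smoothing steps.

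\end{document}
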